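# Predictive Preference Learning with a Bounded Number of Excess Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns from human interventions should soon stop needing them. Predictive Preference Learning (Cai, Peng and Zhou, 2025) lowers their number in experiments by showing the human a predicted rollout and learning from both the correction and the rejected behavior. We determine how low this number can be. Suppose the human follows a stochastic, possibly poor policy in a finite class $\Pi$, and rejects proposals by an unknown rule that may change adversarially. We give a learner that, in expectation, is interrupted at most $32\ln|\Pi|$ more times than the human's own policy would be. The bound does not depend on the length of training or on the state and action spaces. With $H$-step previews in a stochastic environment and one corrective action per intervention, it becomes $32H\ln|\Pi|$. Consequently, $O(H\ln|\Pi|\,(1+C^\star/\epsilon))$ interventions suffice to come within $\epsilon$ of the human's failure probability $C^\star$, and this is optimal up to a logarithm. Both halves of the preference are necessary: corrections alone can cost $\Omega(\sqrt K)$ excess interventions in $K$ rounds, and rejections alone can cost $\Omega(|\Pi|)$. More oversight can also hurt: with one-action corrections, previewing every step can require exponentially more interventions than previewing one random step.

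## 1 Introduction

In Interactive Imitation Learning (IIL), a human supervises an agent and takes control when its behavior is unacceptable [2, 3]. These interventions are a main cost of training. Predictive Preference Learning (PPL) [1] reduces this cost in two ways. It displays a predicted trajectory, so that the human can react before a failure. It also reads each intervention as a preference for the human's action over the agent's, and copies that preference to the predicted states.

The analysis in [1] bounds the performance gap by an optimization error, a label error and a distribution shift. It does not show that these terms vanish, and it does not count interventions. Counting is difficult because the human is both random and fallible. The simulated experts in [1] fail in 16% to 40% of episodes, so even a perfect copy of the expert can be interrupted. Copying a stochastic expert is also slow, with a worst-case error of order $n^{-1/2}$ after $n$ demonstrations [6]. This suggests that $K$ rounds of training must cost about $\sqrt K$ interventions beyond those the human's own policy would trigger.

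We show that this excess can be bounded independently of $K$, with no model of the intervention rule. Our algorithm, *Balanced Preference Learning* (BPL), has three components. It applies the correction only at the state where it was given, while applying the rejection to the whole predicted trajectory. It chooses its action probabilities so that no rejected trajectory can be costly to learn from. Finally, it shows the preview at a random time.

We make three contributions.

1. We prove that BPL incurs at most $32H\ln|\Pi|$ excess interventions in expectation, for any sequence of tasks and intervention rules. The guarantee extends to inconsistent humans and inexact predictors. For log-linear policies we give an efficient version.
2. We determine, up to a logarithm, the minimax number of interventions needed to match the human's performance.
3. We prove that neither the correction nor the rejection can be dropped, and identify which of four natural preview schedules permit efficient learning.

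## 2 Related Work

**Learning from Human Involvement.** HG-DAgger [2] imitates the corrections. RLIF [4] treats interventions as negative rewards, and Pronovost et al. [5] study learning from emergency stops. EIL [3] and PPL [1] use both signals. We are not aware of an earlier bound on excess interventions that is independent of training time for a stochastic, fallible human.

**Imitation Learning Theory.** The Hellinger analysis of Foster, Block and Misra [6] shows that behavior cloning reaches failure probability $C^\star+\epsilon$ from $O(\ln|\Pi|\,(1/\epsilon+C^\star/\epsilon^2))$ trajectories. They also show that the $1/\epsilon^2$ rate is unavoidable for reward-free learners, including interactive ones. Our learner escapes this barrier because the decision to intervene carries one bit about the cost. We borrow the device of requesting one label at a uniformly random step, which Li and Zhang [7] analyze for deterministic experts.

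**Learning from Preferences and Demonstrations.** The closest algorithmic idea is due to Joshi et al. [8]. They raise the weight of reward hypotheses that approve of the demonstration and disapprove of the learner's answer. Their mistake bound already gives $\log_2|\Pi|$ interventions in our setting when $H=1$ and the human never fails. For suboptimal demonstrators their regret has order $\sqrt K$. Chakraborty and Ma [9] obtain a fast rate by crediting the learner with the best of several answers. Pour et al. [10] also reveal whether the learner erred, and obtain a square-root agnostic regret that depends on the number of actions. Misra et al. [11] analyze preferences from user edits under balance and coverage assumptions.

**Online Learning.** With bandit feedback alone, Exp4 [12] has regret $O(\sqrt{K|\mathcal A|\ln|\Pi|})$ against the best policy. Constant regret against a benchmark known in advance is possible with full information [13]. Our benchmark is unknown, and is sampled only after a loss. Our update uses the bounded density ratio familiar from adversarial training [14], and our robustness argument is in the spirit of Baraud's tests [15]. The efficient version uses the Online Newton Step [16], which Sakaue et al. [17] applied to inverse optimization.

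## 3 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be the state and action spaces. Action distributions are densities with respect to a fixed $\sigma$-finite measure $\mu$, so actions may be discrete or continuous. The agent knows a finite class $\Pi$ of policies $\pi(a\mid s)$. Its own policy may depend on the whole prefix $\xi_t=(s_1,a_1,\dots,s_t)$.

Training lasts $K$ rounds. Round $k$ has an initial distribution, a transition kernel $\mathcal P_k$, and a *gate* $c_k:(\mathcal S\times\mathcal A)^H\to[0,1]$. These are unknown to the agent, and may depend on all earlier rounds and on the agent's current policy $p_k$. The *risk* of a policy is
$$C_k(\pi)=\mathbb E_{\tau\sim(\mathcal P_k,\pi)}[c_k(\tau)].$$
If the gate is the indicator of a crash, the risk is the probability of crashing.

**Human Interventions.** The human has a policy $\pi^\star\in\Pi$. A round proceeds as follows.

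1. A time $T$ is drawn uniformly from $\{1,\dots,H\}$, independently of everything else. The agent runs $p_k$ until it reaches $s_T$.
2. The agent continues to run $p_k$ in a prediction model, completing the prefix to a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$. It displays this *preview*.
3. The human intervenes with probability $c_k(\tau)$. She then supplies one fresh action $a^+\sim\pi^\star(\cdot\mid s_T)$.

We make no use of the rest of the episode, so the human may keep control for as long as she likes. The agent receives no rewards, no value estimates and no labels at predicted states. In the main text the predictor samples from $\mathcal P_k$. Theorem C.1 removes this assumption, and also the assumption that the human follows a policy in $\Pi$.

**Excess Interventions.** Let $N_K$ be the number of interventions, and put
$$N_K^\pi=\sum_{k=1}^K C_k(\pi),\qquad N_K^\star=N_K^{\pi^\star}.$$
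Thus $N_K^\star$ is the expected number of times the human would interrupt her own policy on the same tasks. The *excess* is $\mathbb E[N_K-N_K^\star]$. We call the human *flawless* if $N_K^\star=0$.

## 4 Method

### 4.1 Balanced Preference Learning (BPL)

BPL keeps a weight $W(\pi)$ for each policy, initially $1/|\Pi|$. We write $w$ for the normalized weights and $\mathbb E_w$ for the average over $\pi\sim w$. We use the convention $0/0=0$.

Fix a state $s$ and numbers $R(\pi)\ge0$. A density $p$ is *balanced* for $(s,R)$ if there is a level $\ell$ such that
$$\mathbb E_w\left[\frac{R(\pi)\,\pi(a\mid s)}{p(a)+R(\pi)\,\pi(a\mid s)}\right]\le\ell\quad\text{for all }a,\quad\text{with equality when }p(a)>0.\tag{1}$$
A balanced density always exists (Lemma G.1). The fraction measures how strongly a discriminator would attribute the behavior to $\pi$ rather than to the agent. Balancing makes its average the same for every action the agent might take.

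At step $t$, BPL samples from the density $p(\cdot\mid\xi_t)$ balanced for $(s_t,R_{t-1})$, where
$$R_0(\pi)=1,\qquad R_t(\pi)=R_{t-1}(\pi)\,\frac{\pi(a_t\mid s_t)}{p(a_t\mid\xi_t)}.\tag{2}$$
Let $q(\cdot\mid s)$ be the density balanced for $(s,1)$. After an intervention, BPL scores the correction and the rejected preview by
$$D^+_\pi=\frac{\pi(a^+\mid s_T)}{q(a^+\mid s_T)+\pi(a^+\mid s_T)},\qquad D^-_\pi=\frac{R_H(\pi)}{1+R_H(\pi)}.$$
It then applies the preference update
$$W(\pi)\leftarrow W(\pi)\Big[1+\tfrac12\big(D^+_\pi-\tfrac12\big)-\eta\big(D^-_\pi-\tfrac12\big)\Big],\qquad\eta=\frac1{8H}.\tag{3}$$
The weights are unchanged in other rounds. Appendix A summarizes the procedure.

### 4.2 Analysis

**Theorem 4.1.** *For every $K$ and every adaptive sequence of tasks and gates, BPL satisfies*
$$\mathbb E[N_K]\le\mathbb E[N_K^\star]+32H\ln|\Pi|.$$

The usual $\sqrt K$ term disappears through a cancellation. The negative part of (3) increases the weight of $\pi^\star$ in proportion to the agent's excess risk. It may also increase the total weight. Because of balancing, that increase is controlled by the disagreement among the weighted policies along the rejected trajectory. The positive part of (3) decreases the total weight in proportion to the disagreement at $s_T$. Given the rejected trajectory, $s_T$ is a uniformly random state on it, so the decrease pays for the increase. The total weight therefore stays bounded, which bounds the weight of $\pi^\star$ and hence the cumulative excess risk. The proof is in Appendix C.

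Two cases have no dependence on the horizon.

**Corollary 4.2.** *BPL has excess at most $32\ln|\Pi|$ in each of the following settings.*

1. *At each decision point the agent proposes one action. The human decides whether to take over after seeing any forecast based on it, such as the repeated-action rollout of [1].*
2. *The dynamics are deterministic and known. The agent previews an action sequence of any fixed length, and the human either accepts it or replaces it with her own.*

*Proof.* Apply Theorem 4.1 with $H=1$. In the first case, the forecast is part of the gate and the first action of the takeover is $a^+$. In the second, treat the whole sequence as one action. ∎

In the first case the forecast need not be accurate. In the second, if the gate rejects every failure, the agent never fails while it is in control.

Theorem 4.1 also leads to a guarantee for deployment without the human.

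**Corollary 4.3.** *Suppose the initial distribution, kernel and gate are the same in all rounds, and put $C^\star=C(\pi^\star)$. For $\epsilon,\delta\in(0,1)$, let $\Lambda=48H\ln(3|\Pi|/\delta)$ and $K=\lceil\Lambda/\epsilon\rceil$. Let $\hat p$ follow a uniformly chosen policy among $p_1,\dots,p_K$ for a whole episode. With probability at least $1-\delta$,*
$$C(\hat p)\le C^\star+\epsilon\qquad\text{and}\qquad N_K\le3\Lambda\,(1+C^\star/\epsilon).$$

**Robustness.** Theorem C.1 lets the human use a different, arbitrary policy in every round. Each correction then adds at most $16H$ times its squared Hellinger misfit to the bound, and never more than $16H$. An inexact predictor adds nine times its cumulative total variation error. Infinite classes are handled by covering.

### 4.3 Implementation Details

For finite $\mathcal A$, condition (1) can be solved by two nested one-dimensional searches, but BPL enumerates $\Pi$. Enumeration can be avoided for log-linear policies
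$$\pi_\theta(a\mid s)\propto\exp\langle\theta,\phi(s,a)\rangle,\qquad\theta\in\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}.$$
Here $\mu$ is finite, $B\ge1$, and $\|\phi(s,a)-\phi(s,a')\|\le1$ for all $s,a,a'$.

Start from $\theta=0$ and $G=I_d/B$, and act with $\pi_\theta$. After an intervention, compute
$$g=\frac1H\sum_{t=1}^H\nabla_\theta\ln\pi_\theta(a_t\mid s_t)-2\nabla_\theta\ln\pi_\theta(a^+\mid s_T).\tag{4}$$
Set $G\leftarrow G+gg^\top/(40B)$. Then replace $\theta$ by the projection of $\theta-G^{-1}g$ onto $\Theta$ in the norm $\|\cdot\|_G$.

**Theorem 4.4.** *If $\pi^\star=\pi_{\theta^\star}$ for some $\theta^\star\in\Theta$, this learner satisfies*
$$\mathbb E[N_K]\le\mathbb E[N_K^\star]+HB\Big(1+20d\ln\big(1+\mathbb E[N_K]/d\big)\Big).$$

An update needs $H+1$ gradients and one convex projection. For $H=1$, (4) is the gradient of a cloning loss plus a linearized preference loss, which are the two ingredients of the objective in [1].

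## 5 Lower Bounds

### 5.1 Baseline Comparison

The cloning bound in Section 2 uses $O(H\ln|\Pi|\,(1+C^\star/\epsilon)/\epsilon)$ human actions. Corollary 4.3 saves a factor $1/\epsilon$, in exchange for having the human watch $O(H\ln|\Pi|/\epsilon)$ previews. No learner can save much more.

**Theorem 5.1.** *Let $H,d\ge1$ be integers, let $\epsilon>0$ and $C^\star\ge0$ satisfy $C^\star+2\epsilon\le1$, and put $m=1+C^\star/(2\epsilon)$. There are a known environment and a class with $\ln|\Pi|\le d\ln(608Hdm)$ such that the following holds. For every learner there are $\pi^\star\in\Pi$ and a fixed gate with $C(\pi^\star)=C^\star$ for which, with probability greater than $1/2$, either*

- *the learner receives more than $Hdm/32$ interventions, or*
- *its output policy has risk greater than $C^\star+\epsilon$.*

*This remains true if the learner freely chooses the previews and the states at which it is corrected.*

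Taking $C^\star=0$ shows that Theorem 4.1 is also optimal up to a logarithm (Appendix F.1). For $H=1$ it is optimal up to a constant. To see this, take all $2^d$ binary labelings of $d$ states, present each state once, and reject wrong labels. A random labeling forces $d/2$ interventions in expectation.

### 5.2 Ablation Studies

The ablations in [1] suggest that both actions in a preference pair matter. We prove that neither can be discarded.

**Theorem 5.2.** *Let $H=1$.*

1. ***Discarding the rejected action.*** *Suppose $p_k$ depends only on past intervention times, past corrections, and private randomness separate from that used to draw actions. For every $K$, there are a class of two policies on two actions and adaptive gates for which the excess is at least $\sqrt K/32$.*
2. ***Discarding the correction.*** *For every $n$ there is a class of size $n$ on which any learner that ignores $a^+$ has $\mathbb E[N_K]\ge(n-1)/2$, for $K\ge n$ and some flawless human.*

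### 5.3 Timing of the Preview

Cai et al. [1] observe that early interventions keep the agent away from the states where it needs labels. This effect can be exponentially large.

We compare two other schedules with ours. Under *every-step previews*, the agent displays a completed trajectory before each action, and executes that action only if the preview is accepted. Under *first-step previews*, it displays one trajectory at the start of the episode.

**Theorem 5.3.** *Suppose the human is flawless. Let $n$ be a multiple of $8$ and $K\ge n^2/2$.*

1. *With every-step previews and one-action corrections, every learner has $\mathbb E[N_K]\ge n/16$ on some instance with $H=2$, $|\Pi|=n$ and deterministic dynamics.*
2. *With first-step previews, the same bound holds on some instance with random dynamics, even if each takeover lasts to the end of the episode.*
3. *With every-step previews and takeovers that last to the end of the episode, some learner has $\mathbb E[N_K]\le(2H+1)\ln|\Pi|$ for all $K$, $H$ and $\Pi$, provided $\mathcal A$ is finite and the kernels are known.*

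| Preview | The human supplies | Worst-case interventions, flawless human |
|---|---|---|
| One random step | One action | At most $32H\ln\lvert\Pi\rvert$ |
| Every step | One action | At least $\lvert\Pi\rvert/16$ |
| First step | The rest of the episode | At least $\lvert\Pi\rvert/16$ |
| Every step | The rest of the episode | At most $(2H+1)\ln\lvert\Pi\rvert$ |

## 6 Conclusion

Learning from both a rejected preview and its correction makes the total number of excess interventions finite, even for a stochastic, fallible human with an arbitrary intervention rule. The correction does not have to be copied to predicted states. It is enough to propagate the rejection and randomize the time of the preview.

**Limitations.** Our upper bounds concern new learners, not the exact training procedure of [1], and we report no experiments. The gate may not depend on $T$, and the correction is drawn independently of the preview given the state. The benchmark $N_K^\star$ is evaluated on the tasks that actually occur. A random preview does not protect every real step, and Theorem 5.3(3), which vets every step, covers only flawless humans. A logarithmic gap remains between Corollary 4.3 and Theorem 5.1.

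## A Algorithm

**Algorithm 1: Balanced Preference Learning.** Set $W(\pi)=1/|\Pi|$. In each round:

1. Normalize $W$ to obtain $w$. Set $R_0\equiv1$ and draw $T$ uniformly.
2. For $t=1,\dots,H$, obtain $s_t$ from the environment if $t\le T$ and from the predictor otherwise. Draw $a_t$ from the density balanced for $(s_t,R_{t-1})$, and compute $R_t$ by (2).
3. Display the trajectory. If the human intervenes, record $a^+$ and apply (3).

## B Notations

For densities $f,g$, define
$$\mathsf d(f,g)=1-\Big(\int\sqrt{fg}\,d\mu\Big)^2\in[0,1].$$
It satisfies the standard inequalities $D_{\rm TV}(f,g)^2\le\mathsf d(f,g)\le\int(\sqrt f-\sqrt g)^2d\mu$. The *disagreement* at a state is
$$u(s)=\mathbb E_w\big[\mathsf d\big(\pi(\cdot\mid s),q(\cdot\mid s)\big)\big].$$
The multiplier in (3) equals $\frac12(F^+_\pi+F^-_\pi)$, where
$$F^+_\pi=\tfrac12+D^+_\pi,\qquad F^-_\pi=1+\eta(1-2D^-_\pi).$$
Both factors are positive. We write $I_k$ for the indicator of an intervention in round $k$, $W_k$ for the weights at the start of that round, and $Z_k=\sum_\pi W_k(\pi)$.

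For the general theorem, the human uses an arbitrary policy $\nu_k$ and the predictor uses an arbitrary kernel $\hat{\mathcal P}_k$. Both are chosen at the start of round $k$, together with the task. Their errors are
$$M_K^\pi=\sum_{k=1}^KI_k\,\mathsf d\big(\nu_k(\cdot\mid s^k),\pi(\cdot\mid s^k)\big),$$
$$\Delta_k=\mathbb E_{\tau\sim(\mathcal P_k,p_k)}\sum_{t<H}D_{\rm TV}\big(\mathcal P_k(\cdot\mid s_t,a_t),\hat{\mathcal P}_k(\cdot\mid s_t,a_t)\big),$$
where $s^k$ is the state $s_T$ of round $k$.

## C Proof of Theorem 4.1

**Theorem C.1 (General Form of Theorem 4.1).** *For every $\pi\in\Pi$, both $\mathbb E[N_K]$ and $\mathbb E\sum_kC_k(p_k)$ are at most*
$$\mathbb E[N_K^\pi]+32H\ln|\Pi|+16H\,\mathbb E[M_K^\pi]+9\,\mathbb E\sum_{k=1}^K\Delta_k.$$

Theorem 4.1 is the case $\nu_k=\pi=\pi^\star$ and $\Delta_k=0$. For an infinite class, run BPL on an $\varepsilon$-cover $\Pi_\varepsilon$ in the distance $\sup_s\sqrt{\mathsf d}$, with $\varepsilon\le1$. The element nearest to $\pi^\star$ has risk within $H\varepsilon$ of the human's. With an exact predictor, the excess is therefore at most $32H\ln|\Pi_\varepsilon|+17HK\varepsilon$.

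*Proof.* We bound the total weight from above using Lemmas C.2 and C.3, and the weight of $\pi$ from below using Lemmas C.2 and C.4. Fix a round, condition on everything determined at its start, and omit the index $k$.

*Coupling.* Draw $\tau^\circ$ by running $p$ in $\mathcal P$. Mark each transition as *common* with probability $d(\mathcal P\wedge\hat{\mathcal P})/d\mathcal P$, evaluated at the sampled next state. Let $E$ be the event that all transitions are common. A union bound gives $\Pr(E^c)\le\Delta$.

Draw $T$ independently. Let $\tau$ copy $\tau^\circ$ until the first non-common transition out of a step $t\ge T$. At that transition, sample from the normalized residual $\hat{\mathcal P}-\mathcal P\wedge\hat{\mathcal P}$, and afterwards run $p$ in $\hat{\mathcal P}$. Then $(T,\tau)$ has the law prescribed by the protocol, $\tau=\tau^\circ$ on $E$, and $T$ is independent of $(\tau^\circ,\mathbf 1_E)$.

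*Total weight.* An intervention multiplies $Z$ by $\bar F=\frac12\mathbb E_w[F^++F^-]$. Lemmas C.2 and C.3, together with $F^-\le1+\eta$, give
$$2\ln\bar F\le2(\bar F-1)\le-\tfrac14u(s_T)+\min\Big\{\eta,\ \frac1{4H}\sum_{t=1}^Hu(s_t)\Big\}.\tag{5}$$
On $E$, the intervention probability $c(\tau^\circ)$ does not depend on $T$, and the right side of (5) has nonpositive average over $T$. Off $E$, the right side is at most $\eta$. Hence $\mathbb E[2I\ln\bar F]\le\eta\Delta$. Since $Z_1=1$, summing over rounds gives
$$2\,\mathbb E\ln Z_{K+1}\le\eta\,\mathbb E\sum_k\Delta_k.\tag{6}$$

*Weight of $\pi$.* By the arithmetic–geometric mean inequality,
$$2\ln W_{K+1}(\pi)\ge-2\ln|\Pi|+\sum_kI_k\big(\ln F^+_{k,\pi}+\ln F^-_{k,\pi}\big).\tag{7}$$
We use $\ln x\ge1-1/x$ on both terms. By Lemma C.2, the $F^+$ terms have expected sum at least $-\mathbb E[M_K^\pi]$.

As a function of the trajectory, $c\ln F^-_\pi$ takes values in $[\ln(1-\eta),\ln(1+\eta)]$. This interval has length at most $3\eta$. Replacing $\tau$ by $\tau^\circ$ and applying Lemma C.4 therefore gives, in each round,
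$$\mathbb E[I\ln F^-_\pi]\ge\frac\eta2\big(C(p)-C(\pi)\big)-3\eta\Delta.$$

Since $W_{K+1}(\pi)\le Z_{K+1}$, inequalities (6) and (7) yield
$$\frac\eta2\,\mathbb E\sum_k\big(C_k(p_k)-C_k(\pi)\big)\le2\ln|\Pi|+\mathbb E[M_K^\pi]+4\eta\,\mathbb E\sum_k\Delta_k.$$
Multiply by $2/\eta=16H$. This bounds the cumulative risk, with coefficient $8$ on the predictor error. The coupling also shows that the intervention probability in round $k$ is at most $C_k(p_k)+\Delta_k$, which gives the bound on $\mathbb E[N_K]$. ∎

**Lemma C.2 (Effect of the Correction).** *For every state $s=s_T$ and every action $a^+$,*
$$\mathbb E_w[F^+_\pi]\le1-\tfrac14u(s).$$
*For every $\pi\in\Pi$ and every density $\nu$,*
$$\mathbb E_{a^+\sim\nu}[1/F^+_\pi]\le1+\mathsf d\big(\nu,\pi(\cdot\mid s)\big).$$

*Proof.* We omit $s$. Let $\ell$ be the level of $q$ in (1), so that $\mathbb E_w[D^+_\pi]\le\ell$. Equality holds in (1) on the support of $q$. Integrating against $q$ gives
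$$\ell=\mathbb E_w\int\frac{q\pi}{q+\pi}\,d\mu\le\tfrac12\mathbb E_w\int\sqrt{q\pi}\,d\mu=\tfrac12\mathbb E_w\sqrt{1-\mathsf d(\pi,q)}\le\tfrac12-\tfrac14u.$$
This is the first claim. For the second, write
$$\frac1{F^+_\pi}=2-\frac43\cdot\frac{3\pi(a^+)}{q(a^+)+3\pi(a^+)}.$$
By Lemma G.2 with $\alpha=3$, the last fraction has mean at least $\frac34(1-\mathsf d(\nu,\pi))$ under $\nu$. ∎

**Lemma C.3 (Cost of a Rejected Trajectory).** *Every trajectory whose actions have positive density under $p$ satisfies*
$$\mathbb E_w[F^-_\pi]\le1+2\eta\sum_{t=1}^Hu(s_t).$$

*Proof.* Put $D_t(\pi)=R_t(\pi)/(1+R_t(\pi))$. By (2), $\mathbb E_w[D_t]$ is the left side of (1) for $(s_t,R_{t-1})$, evaluated at $a_t$. It equals the level, so it is at least the average of that left side over $a\sim q(\cdot\mid s_t)$. Lemma G.2 with $\alpha=R_{t-1}(\pi)$ gives
$$\mathbb E_w[D_t]\ge\mathbb E_w\Big[D_{t-1}\Big(1-\mathsf d\big(\pi(\cdot\mid s_t),q(\cdot\mid s_t)\big)\Big)\Big]\ge\mathbb E_w[D_{t-1}]-u(s_t).$$
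Since $D_0=\frac12$ and $D_H=D^-$, we obtain $\mathbb E_w[1-2D^-]\le2\sum_tu(s_t)$. ∎

**Lemma C.4 (Excess Risk Raises the Weight).** *For every $\pi\in\Pi$,*
$$\mathbb E_{\tau\sim(\mathcal P,p)}\big[c(\tau)\,(1-1/F^-_\pi)\big]\ge\frac\eta2\big(C(p)-C(\pi)\big).$$

*Proof.* Put $R=R_H(\pi)$ and $\psi=(1-R)/(1+R)\in(-1,1]$, so that $F^-_\pi=1+\eta\psi$. Then
$$1-\frac1{F^-_\pi}=\frac{\eta\psi}{1+\eta\psi}\ge\frac{\eta\psi}{1+\psi}=\frac\eta2(1-R).$$
The inequality holds because the difference is $\eta(1-\eta)\psi^2/((1+\eta\psi)(1+\psi))\ge0$.

The transition kernels cancel in the trajectory likelihood ratio. Thus $\mathbb E_{(\mathcal P,p)}[cR]$ is the integral of $c$ under $\pi$ over trajectories whose actions have positive density under $p$. This is at most $C(\pi)$, since $c\ge0$. ∎

## D Proof of Corollary 4.3

Put $S=\sum_k(C(p_k)-C^\star)$ and $Y=\prod_k(F^+_{k,\pi^\star}F^-_{k,\pi^\star})^{I_k}$. Each of
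$$Z_{K+1},\qquad e^{\eta S/2}/Y,\qquad\exp\Big(N_K-2\sum_kC(p_k)\Big)$$
is a product of nonnegative factors with conditional mean at most one.

- For the first, this follows from (5) and $\Delta_k=0$.
- For the second, Lemmas C.2 and C.4 give $\mathbb E[(F^+F^-)^{-I}]\le1-\frac\eta2(C(p)-C^\star)\le e^{-\eta(C(p)-C^\star)/2}$.
- For the third, $\mathbb E[e^I]=1+(e-1)C(p)\le e^{2C(p)}$.

By Markov's inequality, all three are at most $3/\delta$ with probability at least $1-\delta$. On this event, (7) gives $Y\le(3|\Pi|/\delta)^2$, and so
$$S\le16H\big(2\ln(3|\Pi|/\delta)+\ln(3/\delta)\big)\le\Lambda.$$
Thus $C(\hat p)-C^\star=S/K\le\epsilon$. Finally,
$$N_K\le2KC^\star+2\Lambda+\ln(3/\delta)\le3\Lambda(1+C^\star/\epsilon),$$
because $K\le\Lambda/\epsilon+1$ and $2+\ln(3/\delta)\le\Lambda$. ∎

## E Proof of Theorem 4.4

At an intervention, let $z=\langle g,\theta-\theta^\star\rangle$, with $\theta$ taken before the update. We bound $\sum(z-z^2/(80B))$ from both sides.

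*Upper bound.* This is the argument of [16]. Index the interventions by $i$, and let $G_i$ be the matrix after the $i$-th update. Projection does not increase the distance to $\theta^\star$, so
$$\|\theta_{i+1}-\theta^\star\|_{G_i}^2\le\|\theta_i-\theta^\star\|_{G_{i-1}}^2+\frac{z_i^2}{40B}-2z_i+g_i^\top G_i^{-1}g_i.$$
The determinant lemma gives
$$\frac{g_i^\top G_i^{-1}g_i}{40B}=1-\frac{\det G_{i-1}}{\det G_i}\le\ln\frac{\det G_i}{\det G_{i-1}}.$$
Also $\|g_i\|\le3$ and $\|\theta^\star\|^2_{G_0}\le B$. Summing, and bounding the determinant by the trace, gives
$$\sum_{i\le N_K}\Big(z_i-\frac{z_i^2}{80B}\Big)\le\frac B2+20Bd\ln(1+N_K/d).\tag{8}$$

*Lower bound.* Fix a round, and define
$$x(s,a)=\langle\theta^\star-\theta,\nabla_\theta\ln\pi_\theta(a\mid s)\rangle,\qquad\kappa(s)=\ln\mathbb E_{\pi_\theta}[e^{x}],\qquad m(s)=\mathbb E_{\pi^\star}[x].$$
At each state, $x$ has mean zero under $\pi_\theta$ and oscillation at most $2B$. The log ratio is $y=\ln(\pi^\star/\pi_\theta)=x-\kappa$, so $|y|\le2B$. Since $m-\kappa=\mathrm{KL}(\pi^\star\|\pi_\theta)$, we have $0\le\kappa\le m\le2B$.

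By Lemma G.3,
$$\mathbb E_{\pi^\star}[y^2]\le4B\,\mathbb E_{\pi^\star}[e^{-y}-1+y]=4B(m-\kappa).$$
Hence $\mathbb E_{\pi^\star}[x^2]=\mathrm{Var}_{\pi^\star}(y)+m^2\le6Bm$.

Let $R=\exp\sum_ty(s_t,a_t)$ and $\varphi=R-1-\ln R\ge0$. Write $\bar\kappa$ and $\bar m$ for averages over the states of $\tau$. By (4),
$$z=-\frac{\ln R}H-\bar\kappa+2x(s_T,a^+).$$
Given $\tau$ and an intervention, $T$ is uniform. Therefore
$$\mathbb E[z\mid\tau,I=1]\ge\frac{1-R}H+\frac\varphi H+\bar m.$$
Lemma G.3 and $|\ln R|\le2BH$ give $(\ln R)^2\le4BH\varphi$. Thus
$$\mathbb E[z^2\mid\tau,I=1]\le3\Big(\frac{4B\varphi}H+2B\bar m+24B\bar m\Big)\le80B\Big(\frac\varphi H+\bar m\Big).$$
It follows that
$$\mathbb E\Big[I\Big(z-\frac{z^2}{80B}\Big)\Big]\ge\frac{\mathbb E[c(\tau)(1-R)]}H=\frac{C(\pi_\theta)-C(\pi^\star)}H.$$
Sum over rounds, compare with (8), and apply Jensen's inequality to the logarithm. ∎

## F Proofs for Section 5

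### F.1 Proof of Theorem 5.1

*Construction.* Let $H'$ be the largest power of two with $H'\le H$. Let $A$ be the smallest power of two with $A\ge304m$. Let $Q$ be the smallest power of two with $Q\ge\max\{H'A,4dm\}$. Then $Q\le608Hdm$.

Put $\alpha=2\epsilon m=C^\star+2\epsilon$. With probability $\alpha$, an episode has a uniformly random context $x\in\mathbb F_Q$. Otherwise it has a dummy context, where every policy plays $0$ and nothing is rejected. The state consists of the context and the step number. The actions are $0,1,\dots,A$.

Draw a uniformly random polynomial over $\mathbb F_Q$ of degree less than $d$. Compose it with a fixed map onto $\{1,\dots,H'\}\times\{1,\dots,A\}$ whose fibers have equal size. Call the result $f$. Its values at any $d$ distinct contexts are independent and uniform.

If $f(x)=(t,b)$, the human plays $b$ at step $t$ with probability $1/m$, and plays $0$ in all other cases. The gate accepts only the sequence with $b$ at step $t$ and $0$ elsewhere. The human's risk is $\alpha(1-1/m)=C^\star$, and there are at most $Q^d$ policies.

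*Hits.* Let $n=\lfloor Hdm/32\rfloor\le H'dm/16$. We allow the learner $n$ action requests at arbitrary states and $n$ rejected previews, and stop it if it exceeds either budget. Say it *succeeds* if it stays within budget and outputs a policy of risk at most $C^\star+\epsilon$.

A *hit* is a nonzero human action or an accepted preview, at a context in $\mathbb F_Q$ with no earlier hit. A hit reveals $f(x)$. The learner can simulate later queries at that context, and all queries at the dummy context, so we do not count them.

After the learner finishes, preview its output policy on $\lceil16dm\rceil$ fresh uniform contexts in $\mathbb F_Q$. If the learner succeeded, each of these is accepted with probability at least $\epsilon/\alpha=1/(2m)$. While there are fewer than $d$ hits, each gives a new hit with probability at least $1/(2m)-d/Q\ge1/(4m)$. The expected wait for $d$ hits is then at most $4dm$. By Markov's inequality,
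$$\Pr(\text{at least }d\text{ hits})\ge\tfrac34\Pr(\text{success}).\tag{9}$$

*Counting.* Up to the $d$-th hit, there are at most $n$ requests and at most $r=n+d+\lceil16dm\rceil\le19H'dm$ previews. Fix all randomness except $f$ and the human's coins for the counted requests.

A *certificate* lists which requests and which previews are the first $d$ hits, and gives the action returned by each listed request. All other requests return $0$ and all other previews are rejected, so the certificate determines the run up to the $d$-th hit. For it to occur, $f$ must take specified values at $d$ specified distinct contexts, and the coin of each listed request must succeed. A certificate with $j$ requests therefore has probability at most $m^{-j}(H'A)^{-d}$. Hence
$$\Pr(\text{at least }d\text{ hits})\le\sum_{j=0}^d\binom nj\binom r{d-j}\frac{(A/m)^j}{(H'A)^d}\le\frac1{d!}\Big(\frac n{mH'}+\frac r{H'A}\Big)^d\le\frac{(d/8)^d}{d!}\le\frac e8.$$
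By (9), the success probability averaged over $f$ is at most $e/6<1/2$. Some fixed $f$ therefore proves the theorem. ∎

*Consequence for Theorem 4.1.* Take $C^\star=0$ and $\epsilon=1/2$. Suppose an online learner has $\mathbb E[N_K]\le b$ for every $K$ and every $f$. The uniform mixture of its policies has expected risk at most $b/K$. For large $K$, Markov's inequality shows that, with probability greater than $1/2$, this risk is at most $\epsilon$ and $N_K\le3b$. Thus $b\ge Hd/96$, while $\ln|\Pi|\le d\ln(608Hd)$.

### F.2 Proof of Theorem 5.2

*Part 1.* There is one state. Let $\pi^\pm(1)=\frac12\pm\gamma$, where $\gamma=1/(4\sqrt K)$. In round $k$, choose an action $a$ with $p_k(a)\ge\pi^\star(a)$, which implies $p_k(a)\ge\frac14$. Set $c_k(a)=1/(4p_k(a))$, and set the gate to zero on the other action. Then $C_k(p_k)=\frac14$, and
$$C_k(p_k)-C_k(\pi^\star)=\frac{p_k(a)-\pi^\star(a)}{4p_k(a)}\ge\tfrac14\,|p_k(1)-\pi^\star(1)|.$$

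Under either human, the intervention indicators are independent Bernoulli variables with mean $\frac14$. Each correction contributes KL divergence $2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$. The two laws of the learner's data therefore have KL divergence at most $\frac14$. By Pinsker's inequality, their total variation distance is at most $\frac12$. It follows that
$$\mathbb E_+|p_k(1)-\pi^+(1)|+\mathbb E_-|p_k(1)-\pi^-(1)|\ge2\gamma\cdot\tfrac12=\gamma.$$
Summing over rounds, one of the two humans gives excess at least $K\gamma/8=\sqrt K/32$.

*Part 2.* There is one state and there are $n$ actions. The human always plays a uniformly chosen secret action $b$, and the gate rejects all others. Until the learner first plays $b$, it follows the run in which everything is rejected, and that run is independent of $b$. It therefore makes at least $(n-1)/2$ rejected proposals on average. ∎

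### F.3 Proof of Theorem 5.3

*Parts 1 and 2.* The actions are $1,\dots,n$, and the human's policy is indexed by a uniformly random secret $b\in\{1,\dots,n\}$. In each round one second-step state is a *hazard*. The gate rejects exactly when $s_2$ is the hazard and $a_2\ne b$.

- For part 1, $s_2=a_1$. The hazard is drawn uniformly from the $n$ second-step states in each round, and is hidden from the agent. The human plays uniformly at step 1 and plays $b$ at step 2.
- For part 2, $s_2$ is a fixed hazard state with probability $1/n$, whatever the action. The human plays $b$ at the hazard and $1$ elsewhere.

The human is flawless in both cases.

Couple the run with a null run in which the gate rejects every preview through the hazard, and the human plays $1$ at step 2. The null run is independent of $b$. In it, the first preview of each round is rejected with conditional probability $1/n$. Call this an *alarm*. By Markov's inequality, there are at least $n/8$ alarms within $n^2/2$ rounds with probability at least $3/4$.

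The two runs can first differ only in a round with an alarm. They do so only if the preview has $a_2=b$, or if the human's first action then leads to the hazard. In part 1, this holds because the second preview is accepted in both runs whenever the real second state is not the hazard.

Among the first $n/8$ alarms, each of these two events occurs with probability at most $1/8$. So with probability at least $1/2$, the actual run has at least $n/8$ interventions. Averaging over $b$ proves both parts.

*Part 3.* Keep weights $W$, initially $1/|\Pi|$. Say that a trajectory *excludes* $\pi$ if one of its actions has probability zero under $\pi$. Let $X(\tau)$ be the normalized weight excluded by $\tau$. By backward induction, choose a deterministic policy $p$ that minimizes $\mathbb E[X(\tau)\mid\xi_t]$ from every prefix.

After a takeover, multiply the weight of each policy excluded by the rejected preview by $1+1/(2H)$. Then set the weight to zero for each policy excluded by the human's actions.

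Fix a round. Let $v_t$ be the weight first excluded at step $t$. Since $p$ is deterministic, $v_t$ is a function of $\xi_t$. Put
$$e_t=\mathbb E_p\Big[\sum_{i\ge t}v_i\,\Big|\,\xi_t\Big],\qquad\rho_t=\mathbb E_p[c(\tau)\mid\xi_t].$$
Generate a full trajectory of $p$, and an independent preview from each of its prefixes. Let $T$ now be the first step whose preview is rejected, with $T=\infty$ if there is none. The real episode follows this trajectory until $T$.

The human's continuation is one of the policies over which $p$ was optimized. Her actions therefore remove expected weight at least
$$\Gamma=\mathbb E\big[e_T\mathbf 1\{T\le H\}\big]=\mathbb E\sum_{t\le\min(T,H)}\rho_te_t.$$
Each of the $H$ previews has the marginal law of a trajectory of $p$. The expected weight excluded by the rejected preview, counted as zero if there is none, is thus at most
$$H\,\mathbb E_p[cX]=H\,\mathbb E\sum_t\rho_tv_t\le H\Big(\mathbb E\sum_{t\le\min(T,H)}\rho_te_t+\mathbb E\sum_{t>T}v_t\Big)\le2H\Gamma.$$
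The last step uses that, given $\xi_t$, the event $\{T=t\}$ is independent of the rest of the generated trajectory. Hence the expected total weight never increases.

The human never excludes $\pi^\star$. Since she is flawless, a rejected preview excludes $\pi^\star$ almost surely. Therefore
$$\mathbb E\Big[\big(1+\tfrac1{2H}\big)^{N_K}\Big]\le|\Pi|.$$
Jensen's inequality and $\ln(1+\frac1{2H})\ge\frac1{2H+1}$ finish the proof. ∎

## G Technical Lemmas

**Lemma G.1 (Existence of Balanced Densities).** *For every $w$, $s$ and finite $R\ge0$, some density satisfies (1).*

*Proof.* If $\mathbb E_w[R]=0$, any density works with $\ell=0$. Otherwise, put
$$h_a(x)=\mathbb E_w\Big[\frac{R(\pi)\pi(a\mid s)}{x+R(\pi)\pi(a\mid s)}\Big],\qquad x\ge0.$$
Each $h_a$ is continuous and at most $1$. It is either identically zero or strictly decreasing to zero.

For $\ell\in(0,1]$, let $x_a(\ell)=\min\{x\ge0:h_a(x)\le\ell\}$. This is continuous and nonincreasing in $\ell$. It is bounded by the integrable function $\mathbb E_w[R(\pi)\pi(a\mid s)]/\ell$, so $\int x_a(\ell)\,d\mu(a)$ is continuous by dominated convergence. The integral is zero at $\ell=1$, and tends to infinity as $\ell\downarrow0$ by monotone convergence. Choose $\ell$ at which it equals one, and set $p(a)=x_a(\ell)$. ∎

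**Lemma G.2 (Discriminator Inequality).** *For densities $f,g,p$ and $\alpha\ge0$,*
$$\int g\,\frac{\alpha f}{p+\alpha f}\,d\mu\ge\frac\alpha{1+\alpha}\big(1-\mathsf d(f,g)\big).$$

*Proof.* The case $\alpha=0$ is trivial. For $\alpha>0$, Cauchy–Schwarz gives
$$\Big(\int\sqrt{fg}\,d\mu\Big)^2\le\int\frac{fg}{p+\alpha f}\,d\mu\cdot\int(p+\alpha f)\,d\mu,$$
and the last integral equals $1+\alpha$. ∎

**Lemma G.3 (A Scalar Inequality).** *For every real $y$, $\;y^2\le(2+|y|)(e^y-1-y)$.*

*Proof.* For $y\ge0$, use $e^y-1-y\ge y^2/2$. For $y=-t<0$, the claim rearranges to $e^{-t}\ge(2-t)/(2+t)$, which is equivalent to $\tanh(t/2)\le t/2$. ∎
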